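\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,times,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}
\title{Reinforcement Learning Through the Mean Field:\\ Posterior Sampling Attains the Pooled-Data Rate\\ Without Sharing Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mean-field game with unknown rewards and transitions, each of $n$ agents sees only its own rewards, but everyone sees what the population does. An agent that learns from its own trajectories alone has worst-case regret of order at least $\sqrt K$ after $K$ episodes, however large the population. This paper shows that posterior sampling passes this barrier with no communication protocol. Each agent conditions on its own trajectories and on anonymous population counts, samples a model, and plays an optimal oblivious policy against a public forecast of the mean field. For every game that is linear in its unknown parameter and $L$-Lipschitz in the mean field, each agent's Bayesian regret and the cumulative exploitability are $\tilde O(1+\sqrt{K/n}+LK/\sqrt n)$. No monotonicity, contraction or complementarity is assumed. The first two terms are necessary even when all data are pooled, and the third is the usual mean-field approximation error. A large population thus approaches equilibrium, on average over episodes, at rate $1/K$ instead of $1/\sqrt K$. In an $A$-armed bandit, Thompson samplers who see only the histogram of each other's actions have regret $\tilde O(\sqrt{AK/n}+A)$, the bound known under full data sharing.
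\end{abstract}

\section{Introduction}
When many agents learn in a common environment, the population collects far more data than any of its members. Much of the data cannot be shared. Firms do not disclose their losses from security breaches, and drivers do not report what a trip was worth to them. Aggregate behavior is easier to see: how many firms bought a defense, or how many cars took a road. In a mean-field game this aggregate determines the environment of each agent. It is also evidence about what the other agents have learned.

Agarwal, Aggarwal, Ghosh and Tiwari \cite{source} proposed that every agent in such a game run posterior sampling \cite{osband}. They argued for asymptotic convergence to a mean-field equilibrium (MFE), taking the convergence of the action distribution from results for known models \cite{johari}, and left rates and regret bounds open. Their agents know the action distribution, but each posterior is computed from the agent's own states, actions and rewards. Any rule of that kind has worst-case regret $\Omega(\sqrt K)$ after $K$ episodes, for every population size $n$.

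In this paper the posterior also conditions on anonymous counts of what the population did. No reward is disclosed, and no action is chosen in order to send a message. We show that the agents nevertheless learn as fast, in $K$ and $n$, as if they had pooled their data, up to logarithms and the mean-field approximation error. The reason is that an action drawn from a posterior responds to arbitrarily weak private evidence, and the counts add up these responses.

Most guarantees for learning an MFE require contraction \cite{guo,yardim23}, monotonicity \cite{perrin} or complementarity \cite{lee}. For independent learners, \cite{yardim23} reaches accuracy $\epsilon$, up to a bias of order $n^{-1/2}$, with $\tilde O(\epsilon^{-2})$ samples per agent in regularized contractive games. Huang, He and Krause \cite{huang} avoid such assumptions and allow general model classes, using known rewards and a central learner that controls the population. Regret that falls as $1/\sqrt n$ is known for posterior sampling when all data are shared \cite{chen}; for bandits, the bound $\tilde O(\sqrt{AK/n}+A)$ is \cite[Theorem C.4]{barnea}. One can also design protocols that exchange recommendations \cite{sankararaman} or encode statistics in actions \cite{boursier}. Our point is that posterior sampling needs no such device.

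The literature on social learning might suggest otherwise. Agents who maximize their expected payoff can herd \cite{bhw} or aggregate information slowly \cite{vives,harel}. Under any strategies, the error exponent of the slowest agent is bounded independently of $n$ \cite{brandl}. That barrier concerns a fixed set of states as time grows, whereas worst-case regret is governed by models that are hard to tell apart. The closest positive result is due to Deshpande, Mossel and Sohn \cite{dms}: agents who hold private signals and repeatedly announce samples from their posteriors converge to the Bayes optimal belief. Their result is asymptotic and involves neither exploration nor payoff interaction. Our proof shows first that the agents agree and then that agreement implies accuracy, a plan familiar from \cite{aaronson,kong,frongillo}. The accuracy results in \cite{kong,frongillo} assume that the private signals are substitutes. We make no such assumption, and use the linearity of rewards instead.

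The main contribution is a regret and exploitability bound for decentralized posterior sampling that attains the pooled-data rate in general Lipschitz games with linear unknowns. To our knowledge it is new even for bandits. We complement it with lower bounds. The guarantees are Bayesian and statistical: we assume a common prior and exact inference, and claim no computational efficiency. Finding an MFE is PPAD-hard even in a known game \cite{yardim24}.

\section{Background}
\subsection{Stochastic Game}
There are $n$ agents, a set $\mathcal S$ of $S$ states, and a set $\mathcal A$ of $A$ actions. Each episode $k=1,2,\dots$ has $\tau$ steps. We write $z=(j,s,a)$ for a step, a state and an action, and $D=\tau SA$ for the number of such triples. A \emph{flow} is a sequence $u=(u_1,\dots,u_\tau)$ of distributions on $\mathcal S\times\mathcal A$, viewed also as a vector indexed by $z$. The \emph{mean field} of episode $k$ is the flow $\mu_k$ in which $\mu_k(z)$ is the fraction of agents that visit $z$.

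In each episode the initial states are drawn independently from a known distribution. An agent at $z=(j,s,a)$ receives a Bernoulli reward with mean $r_\theta(z,\mu_k)$. If $j<\tau$, it moves to a state drawn from $P_\theta(\cdot|z,\mu_k)$. The draws in one step are independent given $\theta$ and the past. We assume
\begin{equation}
r_\theta(z,u)=\langle\theta_z,\phi_z(u)\rangle,\qquad P_\theta(s'|z,u)=\langle\theta_{z,s'},\phi_z(u)\rangle .
\end{equation}
The known features $\phi_z(u)\in\mathbb R^d$ depend only on $u_j$ and have Euclidean norm at most $1$. Each block $\theta_z$ or $\theta_{z,s'}$ has norm at most $\sqrt d$. The unknown $\theta$ is drawn from an arbitrary common prior with finite support $\Theta$. No bound will depend on $|\Theta|$.

With respect to $\|u_j-u_j'\|_1$, we assume that $\phi_z$ and $r_\theta(z,\cdot)$ are $L$-Lipschitz, and that $P_\theta(\cdot|z,\cdot)$ is $L_P$-Lipschitz into $\ell_1$, where $L_P\le L$. Put $G=(1+L_P)^{\tau-1}$. Thus $G=1$ when only rewards are coupled.

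The choice $d=1$, $\phi_z=1$ gives all tabular MDPs. If $\phi_z(u)$ is the action distribution, outcomes depend in an arbitrary unknown way on the action of a randomly met agent. Hat functions of the mean action give unknown piecewise linear congestion effects.

After episode $k$, all agents see a report $O_k$. It consists of $\mu_k$ and, for each $z$ and $s'$, the number of agents that moved from $z$ to $s'$. It contains no rewards and no identities. If $P_\theta$ is the same for all $\theta\in\Theta$, our results also hold with $O_k=\mu_k$. With one state, $O_k$ is just the action distribution.

The public history is $F_k=(O_1,\dots,O_{k-1})$. The history $H_k^i$ of agent $i$ consists of $F_k$ and its own policies, states, actions and rewards before episode $k$.

\subsection{Problem Formulation}
An \emph{oblivious policy} is a map $\pi:[\tau]\times\mathcal S\to\mathcal A$. A mixed policy $\sigma$ is a distribution over such maps. Let $\mathcal M(\theta,u)$ be the MDP obtained by freezing the mean field at $u$, and let $o^\sigma_{\theta,u}(z)$ be the probability that $\sigma$ visits $z$ in it. For a discount factor $\gamma\in[0,1]$, define
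\[
V^\sigma(\theta,u)=\sum_{z=(j,s,a)}\gamma^{j-1}o^\sigma_{\theta,u}(z)\,r_\theta(z,u),\qquad
\Gap(\sigma;\theta,u)=\max_\pi V^\pi(\theta,u)-V^\sigma(\theta,u).
\]
Coupling two trajectories step by step gives
\begin{align}
\|(o^\sigma_{\theta,u}-o^\sigma_{\theta,u'})_j\|_1&\le L_P\sum_{j'<j}\|u_{j'}-u'_{j'}\|_1,\label{eq:lipo}\\
|\Gap(\sigma;\theta,u)-\Gap(\sigma;\theta,u')|&\le2\tau L\|u-u'\|_1.\label{eq:lipgap}
\end{align}
By forward recursion there is a unique flow $\nu=\nu(\theta,\sigma)$ with $\nu=o^\sigma_{\theta,\nu}$. It is the flow of an infinite population that plays $\sigma$.

\begin{definition}
The exploitability of $\sigma$ is $\Gap(\sigma;\theta,\nu(\theta,\sigma))$. The pair $(\sigma,\nu(\theta,\sigma))$ is an MFE if the exploitability is zero.
\end{definition}

Let $\pi_k^i$ be the policy of agent $i$ in episode $k$. Let $\sigma_k$ be the law, given $(\theta,F_k)$, of the policy of a uniformly chosen agent, and put $\nu_k=\nu(\theta,\sigma_k)$. We study the regret and the cumulative exploitability,
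\[
\mathcal R(K)=\frac1n\sum_{i=1}^n\sum_{k=1}^K\E\,\Gap(\pi_k^i;\theta,\mu_k),\qquad
\mathcal E(K)=\sum_{k=1}^K\E\,\Gap(\sigma_k;\theta,\nu_k).
\]
Expectations include the draw of $\theta$. The benchmark in $\mathcal R$ knows both $\theta$ and the realized mean field of each episode. When $L=0$, the two quantities coincide.

\section{Proposed Algorithm}
In each episode an agent samples a parameter and solves the resulting MDP against a forecast $x_k$ of the mean field. An MFE in deterministic policies need not exist, so ties may have to be broken at random. A \emph{response rule} $\beta$ assigns a mixed policy $\beta(\theta')$ to every $\theta'\in\Theta$.

\begin{algorithm}[htbp]
\caption{Posterior Sampling with an Observed Mean Field (agent $i$)}\label{alg:main}
\begin{algorithmic}[1]
\For{episodes $k=1,2,\dots$}
\State From $F_k$, compute the forecast $x_k$ and the response rule $\beta_k$ of Lemma \ref{lem:fixed}.
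\State Sample $\theta_k^i\sim\Pp(\theta=\cdot\,|H_k^i)$ and $\pi_k^i\sim\beta_k(\theta_k^i)$, using private randomness.
\State Play $\pi_k^i$ for $\tau$ steps.
\State Add the policy, the trajectory, the rewards and the report $O_k$ to the history.
\EndFor
\end{algorithmic}
\end{algorithm}

The posterior in Line 3 is the true conditional law in the system where all agents run Algorithm \ref{alg:main}. It is defined by induction on $k$, together with the following objects.

\begin{lem}\label{lem:fixed}
For every value of $F_k$ of positive probability, there are a flow $x_k$ and a response rule $\beta_k$ with two properties. Each $\beta_k(\theta')$ is supported on optimal policies of $\mathcal M(\theta',x_k)$. When all agents use $\beta_k$, we have $\E[\mu_k|F_k]=x_k$.
\end{lem}
\begin{proof}
Let $x(\beta)$ be $\E[\mu_k|F_k]$ when all agents use $\beta$ in episode $k$. It is a polynomial in $\beta$. Map $\beta$ to the set of response rules that are supported, for each $\theta'$, on optimal policies of $\mathcal M(\theta',x(\beta))$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.
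\end{proof}

The choice among fixed points is a fixed function of $F_k$ and is part of the algorithm. When $L=0$, optimal policies do not depend on $x_k$, and we let $\beta_k$ choose the one with the lowest index. The algorithm is then ordinary posterior sampling applied to everything the agent has seen. It has no tuning parameter and does not use $K$.

\section{Convergence Result}
Put $\Lambda=\log(3nKDd)$. The symbol $\lesssim$ hides universal constants. The letter $C$ denotes a quantity bounded by a universal polynomial in $S,A,\tau,d,\Lambda$, which may change from line to line.

\begin{theorem}\label{thm:main}
Suppose all agents run Algorithm \ref{alg:main}. For every prior and all $n,K\ge1$,
\[
\max\{\mathcal R(K),\mathcal E(K)\}\le C\Psi,\qquad\text{where}\quad
\Psi=1+\sqrt{\frac Kn}+L\Big(1+\frac{GK}{\sqrt n}\Big).
\]
\end{theorem}

By symmetry, every agent has the same regret. For fixed $S,A,\tau,d,L$, the average exploitability is $\tilde O(1/K+1/\sqrt n)$. A population of size $\tilde\Theta(\epsilon^{-2})$ therefore needs only $\tilde O(1/\epsilon)$ episodes to reach average exploitability $\epsilon$. The factor $G$ multiplies only the mean-field error. Exponential growth in the horizon is unavoidable in the approximation of a finite game by its limit \cite[Theorem 3.3]{yardim24}.

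We call the case $S=\tau=d=1$, $\phi_z=1$, $L=0$ a \emph{bandit}.

\begin{theorem}\label{thm:bandit}
In a bandit with any prior, Algorithm \ref{alg:main} satisfies $\mathcal R(K)\lesssim\Lambda^6\big(\sqrt{AK/n}+A\big)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following hold for all $n\ge1$ and $K\ge A\ge2$.
\begin{enumerate}
\item[(a)] For some bandit prior, every algorithm has $\mathcal R(K)\ge c(1+\sqrt{AK/n})$, even if all data are shared.
\item[(b)] For some bandit prior, every algorithm in which each agent uses only its own trajectories has $\mathcal R(K)\ge c\sqrt{AK}$.
\item[(c)] For some prior with two states, two actions, $\tau=1$ and $L=0$, Algorithm \ref{alg:main} has $\mathcal R(K)\ge c\sqrt K$ if $O_k$ is reduced to the action distribution.
\item[(d)] For each $L\in(0,1]$, there is a known game with two actions and $G=1$ in which Algorithm \ref{alg:main} has $\mathcal R(K)\ge cLK/\sqrt n$, although all agents play the exact MFE.
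\end{enumerate}
\end{theorem}

After collecting some tools (Section \ref{sec:tools}), we show that the forecast is accurate (Section \ref{sec:pred}) and deal with the unknown transitions (Section \ref{sec:trans}). The two main steps follow. An agent cannot for long know much more than the public about the optimal policy (Section \ref{sec:agree}). Given this agreement, the agents' errors in estimating rewards average out of the regret (Section \ref{sec:pool}). Sections \ref{sec:end} and \ref{sec:lower} complete the proofs.

\subsection{Notation and Standard Tools}\label{sec:tools}
We write $I$ for mutual information, $\Ent$ for entropy, and $\|y\|_W^2=y^\top Wy$. The Donsker--Varadhan inequality and $\log t\le t-1$ give
\begin{equation}\label{eq:dv}
\E f(U,Z)\le I(U;Z)+\E'e^{f(U,Z)}-1,
\end{equation}
where under $\E'$ the variables $U$ and $Z$ are independent with their original marginals. We also use the following consequence of \cite[Theorem 1]{abbasi}.

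\begin{lem}[Self-normalized bound]\label{lem:sn}
Let $y_1,\dots,y_N\in\mathbb R^d$ be predictable, with norms at most $Y$. Let $\xi_t$ be martingale differences, each conditionally confined to an interval of length one. Let $\lambda_0>0$, $\delta_0\in(0,1]$ and $W_t=\lambda_0\mathrm{Id}+\sum_{l\le t}y_ly_l^\top$. With probability at least $1-\delta_0$, for all $t\le N$,
\[
\Big\|\sum_{l\le t}y_l\xi_l\Big\|_{W_t^{-1}}^2\le\log(1/\delta_0)+d\log(1+NY^2/\lambda_0).
\]
\end{lem}

Let $\cG_k=(\theta,H_k^1,\dots,H_k^n)$ and $\varepsilon_k=L\|\mu_k-x_k\|_1$. Note that $\varepsilon_k$ is a function of $F_{k+1}$. The agents are exchangeable given $\theta$ and any number of reports. Define the flows
\[
o_k^*=o^{\beta_k(\theta)}_{\theta,x_k},\qquad
q_k^i=\E[o_k^*|H_k^i],\qquad v_k=\E[o_k^*|F_k],\qquad
m_k^i=\E\big[o^{\pi_k^i}_{\theta,x_k}\,\big|\,\cG_k\big].
\]
Thus $q_k^i$ and $v_k$ are the private and public estimates of the optimal occupancy $o_k^*$, and $m_k^i$ is the agent's own occupancy in $\mathcal M(\theta,x_k)$. If transitions are known, then $m_k^i=q_k^i$.

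\begin{lem}\label{lem:couple}
Episode $k$ can be coupled with \emph{frozen} trajectories that are independent across agents given $\cG_k$, and in which agent $i$ visits $z$ with probability $m_k^i(z)$. Given $\cG_k$, the two trajectories of any one agent differ with probability at most $\E[\varepsilon_k|\cG_k]$. The number $M$ of agents whose trajectories differ satisfies, for every $t>0$,
\begin{equation}\label{eq:leng}
\E[\min(1,tM)|\cG_k]\le2\E[\min(1,tn\varepsilon_k)|\cG_k].
\end{equation}
\end{lem}
\begin{proof}
A frozen trajectory has the agent's policy and initial state, and uses the kernel $P_\theta(\cdot|z,x_k)$. While the two trajectories of an agent agree, couple their transitions maximally, independently across agents. The law of each frozen transition depends only on that frozen trajectory, which gives independence.

A first disagreement in step $j$ has conditional probability at most $\varepsilon_{k,j}=L\|\mu_{k,j}-x_{k,j}\|_1$, and these numbers sum to $\varepsilon_k$. For \eqref{eq:leng} we use Lenglart's stopping argument \cite{lenglart}. Let $M_j$ count first disagreements in step $j$. The event $E_j=\{tn\sum_{j'\le j}\varepsilon_{k,j'}\le1\}$ is determined before these transitions, and
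\[
\min(1,tM)\le\mathbf 1\{tn\varepsilon_k>1\}+t\sum_j\mathbf 1_{E_j}M_j .
\]
Each of the two terms has conditional expectation at most $\E[\min(1,tn\varepsilon_k)|\cG_k]$.
\end{proof}

\subsection{The Mean Field is Predictable}\label{sec:pred}
Conditioning on anonymous counts makes the private histories dependent, so concentration of $\mu_k$ needs an argument. We use an entropy form of the principle that few agents can influence a public signal \cite{alnajjar}. Related predictability results for large games appear in \cite{kalai}. Define
\[
\iota_k=I(\theta;O_k|F_k),\qquad Q_z=\sum_{k\le K}\E(\mu_k(z)-x_k(z))^2 .
\]

\begin{lem}\label{lem:pred}
We have $\sum_{k\le K}\iota_k\le C$, $Q_z\le C(1+G^2K/n)$, and
\[
\sum_{k\le K}\E\big[\|\mu_k-x_k\|_1+\|\mu_k-\nu_k\|_1\big]\le C(1+GK/\sqrt n).
\]
\end{lem}
\begin{proof}
\emph{Step 1: total information.} Let $c_0=1/(nK\tau(S+2))$. Choose $\Theta_0\subseteq\Theta$, with $\log|\Theta_0|\le C$, such that every $\theta$ is within $c_0$ of some $\theta'\in\Theta_0$ in every block. Smooth the model $\theta'$ by adding $c_0$ to the probability of each reward value and each next state, and renormalizing. The draws of policies and initial states contribute the same likelihood factors under every parameter. Hence the likelihood of all agents' data under $\theta$ is at most $[(1+2c_0)(1+Sc_0)]^{nK\tau}\le e$ times that under the smoothed $\theta'$. Comparison with the uniform mixture of smoothed models gives
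\[
\sum_k\iota_k=I(\theta;F_{K+1})\le I(\theta;\text{all data})\le1+\log|\Theta_0|.
\]

\emph{Step 2: one agent has little influence.} Split each episode into stages. In the first stage the agents draw policies and initial states, and $\mu_{k,1}$ is announced. In stage $j+1$ they draw the rewards and transitions of step $j$, and the parts of $O_k$ so determined, including $\mu_{k,j+1}$ if $j<\tau$, are announced. Early announcement changes nothing, since policies are fixed within an episode.

Number the stages of all episodes consecutively. Let $Z_t^i$ be the draw of agent $i$ and $U_t$ the announcement. Given $\theta$ and the whole past, the draws $Z_t^i$ are independent, and the law of $Z_t^i$ depends only on $(\theta,Z^i_{<t},U_{<t})$. The quantity
\[
\sum_i\Ent(Z^i_{\le t}|\theta,U_{\le t})-\Ent(Z^1_{\le t},\dots,Z^n_{\le t}|\theta,U_{\le t})
\]
starts at zero and is nonnegative. The draws of a stage add the same amount to its two terms. The announcement, being a function of the draws so far, changes it by $\Ent(U_t|\theta,U_{<t})-\sum_iI(U_t;Z^i_{\le t}|\theta,U_{<t})$. Let $\chi_k$ be the sum of $I(U_t;Z^1_{\le t}|\theta,U_{<t})$ over the stages of episode $k$. Exchangeability gives
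\begin{equation}\label{eq:chi}
\sum_{k\le K}\chi_k\le\frac{\Ent(F_{K+1}|\theta)}n\le\frac{2DSK\log(n+1)}n .
\end{equation}

\emph{Step 3: concentration given $\theta$.} Given $(\theta,F_k)$, consider the joint law of $O_k$ and the draws of agent 1 up to the end of episode $k$. Form a second law by replacing each factor $\Pp(U_t|Z^1_{\le t},U_{<t},\theta)$ of episode $k$ by $\Pp(U_t|U_{<t},\theta)$. The expected relative entropy of the first law with respect to the second is $\chi_k$, and $O_k$ has the same marginal under both.

Under the first law, given $O_k$, agent 1 visits $z$ with probability $\mu_k(z)$, by exchangeability. Under the second, given $O_k$, its policy has law $\sigma_k$ and it moves in $\mathcal M(\theta,\mu_k)$. Data processing and Pinsker's inequality yield
\[
\E\|(\mu_k-o^{\sigma_k}_{\theta,\mu_k})_j\|_1^2\le2\chi_k .
\]
Let $a_j=(\E\|\mu_{k,j}-\nu_{k,j}\|_1^2)^{1/2}$. By \eqref{eq:lipo}, $a_j\le\sqrt{2\chi_k}+L_P\sum_{j'<j}a_{j'}$. Therefore
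\begin{equation}\label{eq:aj}
a_j\le G\sqrt{2\chi_k}.
\end{equation}

\emph{Step 4: the forecast.} Fix $z$ and drop $z$ and $k$ from the flows. Put $x^\theta=\E[\mu|\theta,F_k]$. Since $\nu$ is a function of $(\theta,F_k)$, \eqref{eq:aj} gives $\E(\mu-x^\theta)^2\le2G^2\chi_k$. Pinsker's inequality gives $\E(x^\theta-x)^2\le\iota_k/2$. By orthogonality,
\[
\E(\mu-x)^2\le\E(\mu-x^\theta)^2+\iota_k/2\le2G^2\chi_k+\iota_k/2 .
\]
Apply \eqref{eq:dv}, given $F_k$, to $f(\theta,O_k)=\mathrm{sign}(x^\theta-x)(\mu-x)$. Here $\E'f=0$ and $e^f\le1+f+f^2$, so $\E|x^\theta-x|\le\iota_k+\E(\mu-x)^2$. As $|\mu-x^\theta|\le1$, we obtain
\[
\E|\mu-x|\le2\E|\mu-x^\theta|+2\iota_k\le2G\sqrt{2\chi_k}+2\iota_k .
\]
Sum these bounds and \eqref{eq:aj} over $k$. By \eqref{eq:chi} and Cauchy--Schwarz, $\sum_k\sqrt{\chi_k}\le CK/\sqrt n$, and the lemma follows.
\end{proof}

\subsection{Transitions are Learned at the Pooled Rate}\label{sec:trans}
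This step is a standard confidence-set argument, because the transition counts are public.

\begin{lem}\label{lem:trans}
There are events $\cC_k$ and $H_k^1$-measurable variables $\delta_k\ge0$ such that $|m_k^1(z)-q_k^1(z)|\le\delta_k$ for all $z$ on $\cC_k$, and
\[
\Gamma:=\sum_{k\le K}\big(\E\varepsilon_k+\E\delta_k+K\,\Pp(\cC_k^c)\big)\le C\Psi .
\]
In a bandit we may take $\Gamma=0$.
\end{lem}
\begin{proof}
Lemma \ref{lem:pred} gives $\sum_k\E\varepsilon_k\le C\Psi$. If transitions are known, take $\delta_k=0$ and let $\cC_k$ be the sure event. This covers bandits, where also $\varepsilon_k=0$.

Otherwise, for $z$ with $j<\tau$, let $W_{k,z}=\mathrm{Id}+\sum_{l<k}n\mu_l(z)\phi_z(\mu_l)\phi_z(\mu_l)^\top$. The ridge estimates of the blocks $\theta_{z,s'}$ from all past transitions are functions of $F_k$. Let $\Theta_k$ be the set of parameters whose transition blocks are within $B$ of these estimates, in the norms $\|\cdot\|_{W_{k,z}}$. By Lemma \ref{lem:sn} and a union bound, for some $1\le B\lesssim\sqrt{d\Lambda}$ the event $\cC_k=\{\theta\in\Theta_k\}$ has probability at least $1-K^{-2}$.

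For $\theta,\theta'\in\Theta_k$, the kernels at $(z,x_k)$ differ in total variation by at most
\[
\omega_k(z)=\min\{1,\,SB\|\phi_z(x_k)\|_{W_{k,z}^{-1}}\}.
\]
Set $\omega_k(z)=0$ for $j=\tau$. By coupling, every coordinate of $o^\sigma_{\theta,x_k}-o^\sigma_{\theta',x_k}$ is bounded in absolute value both by $\langle o^\sigma_{\theta,x_k},\omega_k\rangle$ and by $\langle o^\sigma_{\theta',x_k},\omega_k\rangle$. Take $\sigma=\beta_k(\theta')$ and average $\theta'$ over the posterior of agent 1. On $\cC_k$ this gives
\[
|m_k^1(z)-q_k^1(z)|\le\min\{\langle m_k^1,\omega_k\rangle,\langle q_k^1,\omega_k\rangle\}+\Pp(\cC_k^c|H_k^1).
\]
So we may take $\delta_k=\langle q_k^1,\omega_k\rangle+\Pp(\cC_k^c|H_k^1)$. The other term of the minimum shows that $\E\delta_k\le C(\E\langle m_k^1,\omega_k\rangle+K^{-2})$. By Lemma \ref{lem:couple} and exchangeability, $\E\langle m_k^1,\omega_k\rangle\le\E\langle\mu_k,\omega_k\rangle+D\,\E\varepsilon_k$.

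Finally, fix $z$ and put $a_k=\min\{1,n\mu_k(z)\|\phi_z(\mu_k)\|^2_{W_{k,z}^{-1}}\}$. Then $\sum_ka_k\le2\log\det W_{K+1,z}\lesssim d\Lambda$. Treating the cases $a_k=1$ and $a_k<1$ separately,
\[
\mu_k(z)\omega_k(z)\le SB\big(a_k+\sqrt{a_k/n}+\varepsilon_k\big).
\]
Summation and Cauchy--Schwarz give $\sum_k\E\langle\mu_k,\omega_k\rangle\le C\Psi$.
\end{proof}

In the next two subsections we fix $z$ and write $x_k,v_k,\mu_k,o_k^*,q_k^i,m_k^i$ for the $z$-coordinates. Put $\psi_k=\phi_z(x_k)$ and $r_k=\langle\theta_z,\psi_k\rangle$, where $\phi_z$ is evaluated at the whole forecast. Let $X_k^i$ indicate that agent $i$ visits $z$ in episode $k$. Let $Y_k^i\le X_k^i$ be the reward it collects there, or zero if it does not visit. With $\zeta_k=|m_k^1-q_k^1|+2\E[\varepsilon_k|\cG_k]$, Lemmas \ref{lem:couple} and \ref{lem:trans} give
\begin{equation}\label{eq:drift}
|\E[X_k^1|\cG_k]-q_k^1|\le\zeta_k,\qquad|\E[Y_k^1|\cG_k]-q_k^1r_k|\le\zeta_k,\qquad\sum_k\E\zeta_k\le2\Gamma .
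\end{equation}
Since $\E[X_k^1|F_k]=x_k$ and $\E[q_k^1|F_k]=v_k$, we also have
\begin{equation}\label{eq:vx}
\sum_k\E|v_k-x_k|\le2\Gamma .
\end{equation}

\subsection{Sampling Forces the Agents to Agree}\label{sec:agree}
Let $T_k$ be a Bernoulli variable with mean $o_k^*$, independent of everything else given $(\theta,F_k)$. It records whether a fictitious optimal agent visits $z$. Define
\[
I_z=\sum_{k\le K}I(T_k;O_k|F_k),\qquad h_k=\Big|\sqrt{q_k^1}-\sqrt{x_k}\Big|,\qquad J_z=\sum_{k\le K}\E h_k^2 .
\]
By data processing, $I_z\le\sum_k\iota_k$.

Consider an observer who bets on $T_k$ after seeing the number of visits to $z$. This count is a noisy sum of the agents' posterior probabilities. By concavity of the logarithm, the observer does about as well as one who knows an agent's entire history. But the observer's total gain is at most $I_z$.

\begin{lem}\label{lem:agree}
$J_z\lesssim\Lambda\big(1+\Gamma+I_z+\sqrt{KI_z/n}\big)$.
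\end{lem}
\begin{proof}
Fix $\eta\in(0,1]$. Condition on a value of $F_k$, drop $k$, and let $I_0=I(T;O)$ under this conditioning. If $v\le1/K$, then $\E h^2\le v+x\le2/K+|v-x|$. Suppose $v>1/K$, and put $N=n\mu$ and $b=nv/\eta$.

\emph{Upper bound on the gain.} Apply \eqref{eq:dv} to $f=T\log\frac{1+N/b}{1+\eta}$. Since $\E T=v$ and $\E N=nx$, we have $\E'e^f-1=\eta(x-v)/(1+\eta)$. Hence
\begin{equation}\label{eq:up1}
\E[T\log(1+N/b)]\le v\log(1+\eta)+I_0+\eta|x-v| .
\end{equation}
Let $\tilde N$ count the frozen trajectories that visit $z$. Then $\tilde N\le N+M$ and $M/b\le K$, so $\log(1+\tilde N/b)\le\log(1+N/b)+\Lambda\min(1,M/b)$. Moreover,
\begin{equation}\label{eq:up2}
\E[T\min(1,M/b)]\le2\E[T\min(1,\eta\varepsilon/v)]\le2(I_0+2\eta\,\E\varepsilon).
\end{equation}
The first inequality is \eqref{eq:leng}, as $T$ is independent of the episode given $\cG_k$. The second is \eqref{eq:dv}, with $e^f-1\le2f$ on $[0,1]$.

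\emph{Lower bound on the gain.} Given $\cG_k$, the count $\tilde N$ is a sum of independent Bernoulli variables with total mean $\bar N=\sum_im^i$. Let $\tilde N_{-i}$ omit the $i$th one. For $t\in[0,1]$, Jensen's inequality gives
\[
\E\Big[\frac{\tilde N}{b+t\tilde N}\Big|\cG_k\Big]=\sum_im^i\,\E\Big[\frac1{b+t+t\tilde N_{-i}}\Big|\cG_k\Big]\ge\frac{\bar N}{b+1+t\bar N}.
\]
Integrate over $t$ and use concavity. With $v'=v+\eta/n$,
\[
\E[\log(1+\tilde N/b)|\cG_k]\ge\log\Big(1+\frac{\bar N}{b+1}\Big)\ge\frac1n\sum_i\log\Big(1+\frac{\eta m^i}{v'}\Big).
\]
Let $y=\max(q^1-\delta,0)$. It is $H^1$-measurable, $m^1\ge y$ on $\cC$, and $\log(1+\eta y/v')\le\eta K$. By exchangeability and $\E[T|H^1]=q^1\ge y$,
\begin{equation}\label{eq:low1}
\E[T\log(1+\tilde N/b)]\ge\E[y\log(1+\eta y/v')]-\eta K\,\Pp(\cC^c).
\end{equation}
For $t>0$, concavity gives $\log(1+\eta t)\ge\log(1+\eta)+\frac\eta{1+\eta}\log t$. Also $\log t\ge2-2/\sqrt t$. It follows, for $y=0$ as well, that
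\[
y\log(1+\eta y/v')\ge y\log(1+\eta)+\frac\eta{1+\eta}\Big[y-v'+(\sqrt y-\sqrt{v'})^2\Big].
\]
Since $\E y\ge v-\E\delta$,
\begin{equation}\label{eq:low2}
\E[y\log(1+\eta y/v')]\ge v\log(1+\eta)-2\eta\,\E\delta-\frac{\eta^2}n+\frac\eta2\,\E(\sqrt y-\sqrt{v'})^2 .
\end{equation}

\emph{Comparison.} Combine \eqref{eq:up1}--\eqref{eq:low2}. The terms $v\log(1+\eta)$ cancel. Since $h^2\le3[\delta+(\sqrt y-\sqrt{v'})^2+\eta/n+|v-x|]$, we get
\[
\E h^2\lesssim\frac{\Lambda I_0}\eta+\frac\eta n+\Lambda\,\E\varepsilon+\E\delta+|v-x|+K\,\Pp(\cC^c).
\]
Average over $F_k$ and sum over $k$, including the case $v\le1/K$. By \eqref{eq:vx},
\[
J_z\lesssim\Lambda I_z/\eta+\eta K/n+\Lambda(1+\Gamma).
\]
Take $\eta=\min(1,\sqrt{nI_z/K})$, or let $\eta\to0$ if $I_z=0$.
\end{proof}

\subsection{Agreement Makes Private Errors Average Out}\label{sec:pool}
As in \cite{russo}, any estimate $\hat r^i$ computed from $H_k^i$ can be subtracted from $r_k$ in $\E[(o_k^*-q_k^i)r_k]$. Suppose all agents use the same estimator. Put $e^i=\hat r^i-r_k$ and $\bar e=\frac1n\sum_ie^i$. Because $o_k^*-x_k$ is a function of $(\theta,F_k)$, exchangeability gives
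\begin{equation}\label{eq:key}
\E[(o_k^*-q_k^1)r_k|F_k]=\E[(x_k-o_k^*)\,\bar e\,|F_k]+\E[(q_k^1-x_k)\,e^1|F_k].
\end{equation}
The first term contains the \emph{population average} of the errors, although no agent ever forms that average. In the second, the individual error is multiplied by the disagreement. It remains to construct an estimator that makes both terms small. The estimator is used only in the proof. Let $\bar X_z=\sum_{k\le K}\E x_k$.

\begin{lem}\label{lem:pool}
$\displaystyle\sum_{k\le K}\E[(o_k^*-q_k^1)r_k]\lesssim d^2\Lambda^4\Big(1+\Gamma+J_z+\sqrt{\bar X_z/n}+\sqrt{Q_z}\Big)$.
\end{lem}
\begin{proof}
\emph{Step 1: grouping the episodes.} The left side of \eqref{eq:key} is at most $v_k$ and at most $\sqrt d\|\psi_k\|$. Discard the episodes with $x_k\le1/K$, or $v_k>2x_k$, or $\|\psi_k\|\le1/(K\sqrt d)$. Each contributes at most $1/K+2|v_k-x_k|$, for an expected total of at most $1+4\Gamma$. Split the others into $O(\Lambda)$ groups, according to the number $b\in\{1,\frac12,\frac14,\dots\}$ with $b/2<x_k\le b$.

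Within a group we assign levels, adapting the layered weighted regression of \cite{zhao}. Level $\ell\ge0$ keeps a matrix $W$, initially $\lambda\,\mathrm{Id}$ with $\lambda=1/(dK^2)$. Episode $k$ goes to the least level $\ell$ whose current matrix satisfies $\|\psi_k\|_{W^{-1}}>2^{-\ell}$. It receives the weight $w_k=2^{-\ell}/\|\psi_k\|_{W^{-1}}<1$, and $w_k^2\psi_k\psi_k^\top$ is added to that matrix. The group, level and weight of episode $k$ are functions of $F_k$.

All matrices are at most $(\lambda+K)\mathrm{Id}$, so only $O(\Lambda)$ levels are used. An insertion at level $\ell$ multiplies the determinant by $1+4^{-\ell}$. Hence level $\ell$ receives at most $\kappa4^\ell$ episodes, where $\kappa=2d\log(1+K/\lambda)\lesssim d\Lambda$. In particular, level $0$ contributes at most $\kappa$.

Fix a group and $\ell\ge0$, and put $p=4^{-\ell}$. Let $\cD$ and $\cT$ be the episodes at levels $\ell$ and $\ell+1$. Then $|\cD|\le\kappa/p$ and $|\cT|\le4\kappa/p$. There are $O(\Lambda^2)$ such pairs, so it suffices to bound the contribution of $\cT$ by $O(\kappa^2)$ times the bracket in the lemma.

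\emph{Step 2: a public linear predictor.} Let $W_k$ be the matrix of level $\ell$ before episode $k$. Below, $\sum_l$ runs over $l\in\cD$ with $l<k$. For $k\in\cT$, put $c_{kl}=w_l^2\psi_k^\top W_k^{-1}\psi_l$. We have $\|\psi_k\|^2_{W_k^{-1}}\le p$ and $\|w_l\psi_l\|^2_{W_k^{-1}}\le p$. Therefore
\begin{equation}\label{eq:coef}
|c_{kl}|\le p,\qquad\Big|\sum_lc_{kl}r_l-r_k\Big|=\lambda|\psi_k^\top W_k^{-1}\theta_z|\le\sqrt{\lambda d}=\frac1K .
\end{equation}

Let $\xi_l$ be martingale differences for either of the filtrations $(F_l)$ and $(\cG_l)$, with $\xi_l$ revealed in episode $l$. We claim that, for either choice $c'_{kl}=c_{kl}$ or $c'_{kl}=p$,
\begin{equation}\label{eq:mart}
\E\sum_{k\in\cT}\Big|\sum_lc'_{kl}\xi_l\Big|^2\le4\kappa p\,\E\sum_{l\in\cD}|\xi_l|^2,\qquad
\E\sum_{k\in\cT}\Big|\sum_lc'_{kl}\xi_l\Big|\le4\kappa\Big(\E\sum_{l\in\cD}|\xi_l|^2\Big)^{1/2}.
\end{equation}
To see this, let $\Phi_k=\|\sum_lw_l^2\psi_l\xi_l\|^2_{W_k^{-1}}$ for the first choice and $\Phi_k=p(\sum_l\xi_l)^2$ for the second. For $k\in\cT$ we have $|\sum_lc'_{kl}\xi_l|^2\le p\Phi_k$. Since $W_k$ increases, $\Phi_k-p\sum_l\xi_l^2$ is a supermartingale starting at zero. The successive elements of $\cT$, set to $K+1$ when they do not exist, are stopping times. At each of them $\E\Phi\le p\,\E\sum_{l\in\cD}\xi_l^2$. Summing over at most $4\kappa/p$ elements gives the first bound, which extends coordinatewise to vectors $\xi_l$. The second follows by Cauchy--Schwarz.

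\emph{Step 3: the estimator.} For $k\in\cT$, define
\begin{equation}\label{eq:est}
\hat r_k^i=\sum_l\Big[c_{kl}\frac{Y_l^i}{x_l}+p\Big(1-\frac{X_l^i}{x_l}\Big)\Big].
\end{equation}
This is a function of $H_k^i$. Since $c_{kl}Y_l^i\le pX_l^i$, we have the one-sided bound
\begin{equation}\label{eq:oneside}
e_k^i=\hat r_k^i-r_k\le\kappa .
\end{equation}
The second term of \eqref{eq:est} is included to obtain this bound.

\emph{Step 4: the average error.} Let $\bar Y_l=\frac1n\sum_iY_l^i$, and let $r_l'$ be the mean reward at $z$ under the realized mean field of episode $l$. By \eqref{eq:coef}, $\bar e_k$ is within $1/K$ of
\begin{equation}\label{eq:four}
\sum_lc_{kl}\frac{\bar Y_l-\mu_lr_l'}{x_l}+\sum_lc_{kl}\frac{\mu_l(r'_l-r_l)}{x_l}
+\Big\langle\theta_z,\sum_lc_{kl}\psi_l\frac{\mu_l-x_l}{x_l}\Big\rangle-p\sum_l\frac{\mu_l-x_l}{x_l}.
\end{equation}
For the first sum, apply Lemma \ref{lem:sn} to the reward noise of the individual visits to $z$ in episodes $l\in\cD$. Use the vectors $w_l^2\psi_l/x_l$, with $\lambda_0=\lambda^2/K^2$ and $\delta_0=K^{-2}$. Take the inner product with $W_k^{-1}\psi_k$, whose norm is at most $1/\lambda$. Outside an event of probability $K^{-2}$, the absolute value of the first sum is, for all $k\in\cT$, at most
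\[
\frac Bn\Big(\frac1{K^2}+\sum_l\frac{n\mu_lc_{kl}^2}{x_l^2}\Big)^{1/2}\le\frac BK+\frac{2Bp}b\Big(\frac1n\sum_l\mu_l\Big)^{1/2},\qquad B\lesssim\sqrt{d\Lambda}.
\]
On the exceptional event it is at most $\kappa K$, which costs at most $\kappa$ in total. Apart from this cost, \eqref{eq:four} bounds $|\bar e_k|$ by
\[
B_k=\frac{B+1}K+\frac{2Bp}b\Big(\frac1n\sum_l\mu_l\Big)^{1/2}+\frac{2p}b\sum_l\varepsilon_l
+\sqrt d\,\Big\|\sum_lc_{kl}\psi_l\frac{\mu_l-x_l}{x_l}\Big\|+\Big|p\sum_l\frac{\mu_l-x_l}{x_l}\Big| .
\]
This is a function of $F_k$, and $\E[|x_k-o_k^*|\,|F_k]\le x_k+v_k\le3b$. By Lemma \ref{lem:fixed}, the variables $\mu_l-x_l$ are martingale differences for $(F_l)$, so \eqref{eq:mart} applies to the last two terms. Using $|\cT|\le\min(K,4\kappa/p)$ for the others, we obtain
\begin{equation}\label{eq:first}
\E\sum_{k\in\cT}(x_k-o_k^*)\bar e_k\le\kappa+3b\,\E\sum_{k\in\cT}B_k
\lesssim\kappa+B+\kappa B\sqrt{\bar X_z/n}+\kappa\Gamma+\kappa\sqrt{dQ_z}.
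\end{equation}

\emph{Step 5: the individual error.} Put
\[
\xi_l=\frac{Y_l^1-\E[Y_l^1|\cG_l]}{x_l},\qquad\xi_l'=\frac{X_l^1-\E[X_l^1|\cG_l]}{x_l}.
\]
Given $F_l$, each has second moment at most $1/x_l\le2/b$. Note that $|q_l^1-x_l|\le2\sqrt{x_l}\,h_l+h_l^2$. By \eqref{eq:drift}, \eqref{eq:coef} and \eqref{eq:est}, we have $|e_k^1|\le e_k'+e_k''$, where
\[
e_k'=\Big|\sum_lc_{kl}\xi_l\Big|+\Big|p\sum_l\xi_l'\Big|+4p\sum_l\frac{h_l}{\sqrt{x_l}},\qquad
e_k''=\frac1K+2p\sum_l\frac{h_l^2+\zeta_l}{x_l}.
\]
Apply \eqref{eq:mart} to the first two terms of $e_k'$ and Cauchy--Schwarz to the third. With the bounds on $|\cD|$ and $|\cT|$, this gives
\[
\E\sum_{k\in\cT}x_k(e_k')^2\lesssim\kappa^2(1+J_z),\qquad\E\sum_{k\in\cT}x_ke_k''\lesssim1+\kappa(J_z+\Gamma).
\]
If $q_k^1\le4x_k$, then $|q_k^1-x_k|\le3\min(\sqrt{x_k}\,h_k,x_k)$, and so
\[
(q_k^1-x_k)e_k^1\le3h_k^2+x_k(e_k')^2+3x_ke_k'' .
\]
If $q_k^1>4x_k$, then $0<q_k^1-x_k\le3h_k^2$, and \eqref{eq:oneside} gives $(q_k^1-x_k)e_k^1\le3\kappa h_k^2$. Therefore
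\begin{equation}\label{eq:second}
\E\sum_{k\in\cT}(q_k^1-x_k)e_k^1\lesssim\kappa^2(1+J_z)+\kappa\Gamma .
\end{equation}
The event $k\in\cT$ is determined by $F_k$. So \eqref{eq:key}, \eqref{eq:first} and \eqref{eq:second} bound the contribution of $\cT$. Since $\kappa\lesssim d\Lambda$ and $B\lesssim\sqrt{d\Lambda}$, every coefficient is $O(d^2\Lambda^2)$. Summing over the $O(\Lambda^2)$ pairs proves the lemma.
\end{proof}

\subsection{Regret and Exploitability are Small}\label{sec:end}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\beta_k(\theta)$ is optimal in $\mathcal M(\theta,x_k)$,
\[
\sum_k\E\,\Gap(\pi_k^1;\theta,x_k)=\sum_{z=(j,s,a)}\gamma^{j-1}\sum_k\E\big[(o_k^*(z)-m_k^1(z))\,r_\theta(z,x_k)\big].
\]
Replacing $m_k^1$ by $q_k^1$ costs at most $\Gamma$ for each $z$. Lemma \ref{lem:pool} then gives
\begin{equation}\label{eq:total}
\sum_k\E\,\Gap(\pi_k^1;\theta,x_k)\lesssim d^2\Lambda^4\sum_z\Big(1+\Gamma+J_z+\sqrt{\bar X_z/n}+\sqrt{Q_z}\Big).
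\end{equation}
We have $\Gamma\le C\Psi$ by Lemma \ref{lem:trans} and $I_z\le C$ by Lemma \ref{lem:pred}. Hence $J_z\le C\Psi$ by Lemma \ref{lem:agree}. Also $\bar X_z\le K$. Since $G\le1+\tau LG$, Lemma \ref{lem:pred} gives $\sqrt{Q_z}\le C(1+G\sqrt{K/n})\le C\Psi$. Thus \eqref{eq:total} is at most $C\Psi$.

The left side of \eqref{eq:total} also equals $\sum_k\E\,\Gap(\sigma_k;\theta,x_k)$. By \eqref{eq:lipgap} and Lemma \ref{lem:pred}, replacing $x_k$ by $\mu_k$ or by $\nu_k$ changes these sums by at most $CL(1+GK/\sqrt n)$. This bounds both $\mathcal R(K)$ and $\mathcal E(K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bandit}]
Here $z$ ranges over the arms, $\Gamma=0$, and the left side of \eqref{eq:total} is $\mathcal R(K)$. The variable $T_k$ indicates that $z$ is the optimal arm of lowest index, and does not depend on $k$. So $I_z$ is at most its entropy, and $\sum_zI_z\le1+\log A$. Lemma \ref{lem:agree} and Cauchy--Schwarz give $\sum_zJ_z\lesssim\Lambda^2(A+\sqrt{AK/n})$.

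Given $\cG_k$, the agents choose $z$ independently with probabilities $q_k^i$. Hence
\[
\E(\mu_k-x_k)^2\le\E x_k/n+\E(q_k^1-x_k)^2\le\E x_k/n+4\E h_k^2,
\]
and $\sqrt{Q_z}\le\sqrt{\bar X_z/n}+1+J_z$. Finally $\sum_z\bar X_z=K$, so $\sum_z\sqrt{\bar X_z/n}\le\sqrt{AK/n}$. Substitute these bounds in \eqref{eq:total}.
\end{proof}

\subsection{The Dependence on $K$ and $n$ Cannot be Improved}\label{sec:lower}
We use the following fact, established in the proof of \cite[Theorem 5.1]{auer}. Let $N\ge A\ge2$. Give a uniformly random arm the Bernoulli mean $\frac12+\frac14\sqrt{A/N}$ and all other arms the mean $\frac12$. Then every algorithm has expected regret at least $\sqrt{AN}/20$ over $N$ pulls.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) One learner with $N=nK$ pulls can simulate the whole population. Dividing its regret by $n$ gives $\sqrt{AK/n}/20$. Alternatively, give a uniformly random arm mean $1$ and the others mean $0$. The first episode then costs at least $1/2$. Use whichever prior gives the larger bound.

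(b) Each agent is a single bandit learner. Take $N=K$.

(c) Let $\mathcal S=\mathcal A=\{0,1\}$, with uniform initial states. Let action $a$ in state $s$ have mean reward $\vartheta_{s\oplus a}$, where $(\vartheta_0,\vartheta_1)$ has the two-armed prior above with $N=K$. Every sampled policy has the form $a=s\oplus b$, where $b$ is the better arm of the sample. Since $s$ is a fresh fair coin, the actions are independent fair coins. They are independent of $\theta$, of the past, and of the arms chosen and rewards received in that episode. The action distributions are therefore pure noise, and each agent is a randomized two-armed bandit learner.

(d) Take one state, one step, two actions, and the known rewards $r(a,u)=1-Lu(a)$. The only forecast allowed by Lemma \ref{lem:fixed} is $(\frac12,\frac12)$, which is the MFE. The agents toss independent fair coins. At least half of them choose a most crowded action and lose $L|\mu_k(0)-\mu_k(1)|$. By Khintchine's inequality, this loss has expectation at least a constant times $L/\sqrt n$.
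\end{proof}

\section{Conclusion}
We studied posterior sampling in an unknown mean-field game in which rewards are private and aggregate behavior is public. Conditioning on that behavior lowers the regret from order $\sqrt K$ to the pooled-data rate $\tilde O(1+\sqrt{K/n})$, plus the mean-field approximation error. The same bound holds for the cumulative exploitability. Sampled actions force the agents to agree about the optimal policy, and agreement lets their private errors cancel.

When the transition kernel is unknown, our proof uses anonymous transition counts, and Theorem \ref{thm:lower}(c) shows that action counts alone do not suffice. Whether state-action counts suffice in that case remains open. So does the question of which approximate posteriors preserve the rate.

\end{document}
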